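\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{defi}{Definition}
\newtheorem{prop}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{corollary}{Corollary}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\eps}{\varepsilon}
\newenvironment{pf}[1][Proof]{\par\noindent\textit{#1.} }{\hfill$\Box$\par\medskip}

\title{Impulsive Control for Heterogeneous G-AIMD Dynamics: When the Index Policy Fails, and a Policy with Bounded Loss}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study users with Generalized Additive Increase Multiplicative Decrease (G-AIMD) dynamics, $\dot x=ax^\gamma$ with $0\le\gamma<1$, under a hard capacity constraint and the time average alpha-fairness criterion. Avrachenkov, Piunovskiy and Zhang proposed a Whittle-type index policy for this problem and asked whether it is asymptotically optimal for non-identical users. We show that the answer depends on the exponent. Every user type with $0<\gamma<1$ belongs to a two-class population in which, from a ball of initial states of fixed radius, the index policy has a loss linear in the number of users. For finitely many classes with $\gamma=0$ in fixed proportions, it is asymptotically optimal from every initial state. We also give a policy that does not observe individual rates and whose total loss against the relaxed problem is bounded independently of the number of users, provided the users' parameters and relaxed thresholds lie in a compact set. This order is the best possible. Under the same assumption, the loss on a network with several hard constraints is at most a constant per route.
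\end{abstract}

\section{Introduction}

Additive Increase Multiplicative Decrease (AIMD) and its nonlinear variants are used to share bandwidth in the Internet and power among charging vehicles \cite{CKSW}. In the Generalized AIMD (G-AIMD) model \cite{AHPZ}, a user's rate grows according to $\dot x=ax^\gamma$, and the only available control is an impulse that multiplies the rate by $b<1$. A controller has to keep the total rate below the capacity at all times. A natural objective is the time average of the $\alpha$-fair utility \cite{MW,AAR}.

Index policies in the spirit of Whittle \cite{W88} were proposed for discrete-time versions of this problem in \cite{AADJ,ABP}. In continuous time, Avrachenkov, Piunovskiy and Zhang \cite{APZ} solved the problem with a time-averaged constraint and obtained an explicit index. For identical users they proved that the index policy is asymptotically optimal, from all initial states if $\gamma=0$ and from states near the steady state if $0<\gamma<1$. With identical users, however, the policy just reduces the largest rate, and the formula for the index plays no role. Two questions were left open in \cite{APZ} that concern the setting for which the index is intended. Is the policy asymptotically optimal when the users differ? What can be done when there are several constraints?

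The general theory of restless bandits does not answer these questions. Asymptotic optimality of index policies is usually derived from a global attractor hypothesis \cite{WW90,V16}, and finite-state examples with limit cycles show that this hypothesis can fail \cite{WW90,GGY}. Other policies dispense with it \cite{HXCW}. For $N$ fully heterogeneous arms, \cite{ZHW} obtains a total loss $O(\sqrt N)$. That result concerns finite Markov chains that mix, whereas an optimally controlled G-AIMD user is deterministic and periodic.

Our contributions are as follows; throughout, the exponents lie in $[0,1)$. Section~\ref{sec:model} recalls the model and gives a formula for the loss of a policy. In Section~\ref{sec:clock} we show that, for parameters and thresholds in a compact set, the hard constraint costs $\Theta(1)$ in total utility, even if all $N$ users are different (Theorem~\ref{thm:clock}). The policy that achieves this copies the \emph{order} of the impulses from the relaxed solution and ignores its thresholds. On networks it loses at most a constant per route (Corollary~\ref{cor:net}). In Section~\ref{sec:index} we turn to the index policy. It is asymptotically optimal for any fixed finite mixture of AIMD classes (Theorem~\ref{thm:aimd}). Our main result, Theorem~\ref{thm:fail}, is that this property is special to additive increase: for every type with $0<\gamma<1$ there is a second type such that the mixture, from a ball of initial states, oscillates forever and loses order $N$ against the optimal policy. Section~\ref{sec:conc} lists questions that remain open.

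Several of our tools have precedents. Serving users in the order of virtual time stamps goes back to VirtualClock \cite{Z90}, and following a simulated relaxed system is the idea of \cite{HXCW}. Products of stochastic matrices are standard for AIMD \cite{CKSW}. The entropy argument for Theorem~\ref{thm:aimd} resembles that of Bramson for FIFO networks \cite{B96}. The oscillation in Theorem~\ref{thm:fail} is a form of the partial synchrony known for coupled oscillators \cite{CPR}, and we describe it in quantile coordinates as in \cite{MS}.

\section{Model and problem formulation}
\label{sec:model}

There are $N$ users. The rate $x_k>0$ of user $k$ satisfies $\dot x_k=a_kx_k^{\gamma_k}$ between impulses. An impulse, which we call a \emph{cut}, replaces $x_k$ by $b_kx_k$. The \emph{type} $(a_k,b_k,\gamma_k)$ lies in $(0,\infty)\times(0,1)\times[0,1)$. Trajectories are taken left-continuous. A policy is a locally finite schedule of cuts, with simultaneous cuts allowed. It is \emph{feasible} if
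\[
S(t):=c-\sum_kx_k(t)\ge0\qquad\text{for all }t\ge0 .
\]
The link is \emph{full} when $S=0$. Initial states are always assumed feasible. Fix $\alpha>0$ and let $U(x)=x^{1-\alpha}/(1-\alpha)$, or $U(x)=\log x$ if $\alpha=1$. The criterion is
\begin{equation}\label{eq:J}
J=\sum_kJ_k,\qquad J_k=\liminf_{\tau\to\infty}\frac1\tau\int_0^\tau U(x_k(t))\,dt ,
\end{equation}
and $J^{\rm opt}$ is its supremum over feasible policies.

When the constraint is imposed only on time average, the solution found in \cite{APZ} cuts user $k$ at the threshold
\begin{equation}\label{eq:thr}
\bar x_k=w_k\lambda^{-1/\alpha},\qquad
w_k^\alpha=\int_{b_k}^1y^{1-\alpha-\gamma_k}dy\Big/\int_{b_k}^1y^{1-\gamma_k}dy .
\end{equation}
Let $g_k$ and $J_k^*$ be the mean rate and mean utility of user $k$ under this rule. The price $\lambda$ is determined by $\sum_kg_k=c$, and we put $J^*=\sum_kJ_k^*$. The index of user $k$ is $(w_k/x_k)^\alpha$. Thus the \emph{index policy} cuts, whenever the link is full, a user with the largest ratio $x_k/\bar x_k$. Ties may be broken arbitrarily. We denote its value by $J^{\rm ind}$.

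It is convenient to straighten the dynamics. Put $q_k=1/(1-\gamma_k)$ and define the \emph{level} $u_k$ by $x_k=\bar x_ku_k^{q_k}$. The level grows at the constant speed $\sigma_k=a_k\bar x_k^{\gamma_k-1}/q_k$, and a cut multiplies it by $\beta_k=b_k^{1/q_k}$. The threshold rule cuts at level $1$ and has period $T_k=(1-\beta_k)/\sigma_k$.

The climb from level $\beta_ku$ to level $u$ lasts $T_ku$. Write $\langle\varphi\rangle_k(u)$ for the average of $\varphi(x_k)$ over this climb. If $\Phi'(x)=\varphi(x)/(a_kx^{\gamma_k})$, then under any policy
\begin{equation}\label{eq:occ}
\int_{\tau_0}^{\tau}\varphi(x_k)\,dt=\sum T_ku\,\langle\varphi\rangle_k(u)+\Phi(x_k(\tau))-\Phi(x_k(\tau_0)),
\end{equation}
where the sum is over the cuts of user $k$ in $[\tau_0,\tau)$ and $u$ is the level at the cut. Define the cost of a cut and the accumulated loss by
\[
\rho_k(u)=\lambda g_kT_ku\,\big[U(1)+u^{q_k}-1-U(u^{q_k})\big],\qquad
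\mathcal L(\tau)=\lambda\int_0^\tau S\,dt+\sum_{\text{cuts before }\tau}\rho_k(u).
\]
Since $U'(1)=1$ and $U''<0$, we have $\rho_k\ge0$, and $\rho_k(u)$ is comparable to $(u-1)^2$ on compact subsets of $(0,\infty)$.

\begin{lemma}\label{lem:loss}
Every feasible policy satisfies $J\le J^*-\liminf\mathcal L(\tau)/\tau$. If the rates stay bounded away from zero and the limits in (\ref{eq:J}) exist, then $J=J^*-\lim\mathcal L(\tau)/\tau$.
\end{lemma}

\begin{pf}
Formula (\ref{eq:thr}) says that $\langle x^{1-\alpha}\rangle_k(1)=\lambda g_k$. Also $U(yx)-U(x)=x^{1-\alpha}(U(y)-U(1))$. Hence $\varphi(x)=U(x)-J_k^*-\lambda(x-g_k)$ satisfies $T_ku\langle\varphi\rangle_k(u)=-\rho_k(u)$. Summing (\ref{eq:occ}) over $k$ gives
\[
\int_0^\tau\sum_kU(x_k)\,dt=\tau J^*-\mathcal L(\tau)+\text{boundary terms}.
\]
The boundary terms are bounded if $\alpha<1$ or if the rates $x_k(\tau)$ are bounded away from zero. If $\alpha\ge1$ and $J>-\infty$, then $\sum_kU(x_k(\tau))$ is bounded below along some sequence $\tau\to\infty$. Since $x_k\le c$, the rates are bounded away from zero along that sequence.
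\end{pf}

Below, $\kappa$ and $C$ denote small and large positive constants that may change from line to line.

\section{Control with bounded loss}
\label{sec:clock}

\begin{assumption}\label{ass}
All the vectors $(a_k,b_k,\gamma_k,\bar x_k)$ lie in a compact set $\mathcal K\subset(0,\infty)\times(0,1)\times[0,1)\times(0,\infty)$.
\end{assumption}

This holds uniformly in $N$ if the types and $c/N$ stay in compact sets. In this section the constants depend only on $\alpha$ and $\mathcal K$.

\begin{defi}
Draw $\phi_k$ uniformly from $[0,T_k)$, independently over $k$. Give user $k$ the \emph{marks} $\phi_k+iT_k$, $i\ge0$, and list all marks as $v_1<v_2<\cdots$. The \emph{clock policy} cuts the owner of $v_j$ when the link is full for the $j$th time. Its value is $J^{\rm clk}$.
\end{defi}

The controller needs one counter per user, and it observes only the moments when the link is full.

Let $W=\max_kT_k$. The cuts with marks in $[rW,(r+1)W)$ form \emph{block} $r$, which lasts from its first cut to the first cut of block $r+1$. In each block every user is cut at least once and at most $K\le C$ times.

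\begin{lemma}\label{lem:bounds}
Under the clock policy every block lasts between $\kappa$ and $C$. After a number of blocks that does not depend on the initial state, all levels stay in $[\kappa,C]$, and $S\le C$.
\end{lemma}

\begin{pf}
The link is full at both ends of a block. The first cut of user $k$ in the block removes at least $1-b_k$ times its rate at the start, so the block removes at least $\kappa N$ in total. The load grows at rate at most $\sum_ka_k(1+x_k)\le CN$. Hence the duration $L$ is at least $\kappa$.

At the end of the block, $u_k\ge\beta_k^K\sigma_kL$ for every $k$. This gives the lower bound on the levels. It also gives $L\le C$, because feasibility forces $\min_ku_k\le1$. Finally, a block maps $u_k$ to at most $\beta_ku_k+\sigma_kL$, which gives the upper bound. The slack is at most the amount removed by the last cut.
\end{pf}

Let us compare such a trajectory $u$ with a second trajectory $u'$, possibly infeasible, in which the users are cut in the same order. Suppose that both have levels in $[\kappa,C]$. Evaluate each just before its own $j$th cut. Put $\delta_{j,k}=(u_k-u'_k)/\sigma_k$, and let $c+Z_j$ be the load of $u'$. Let $o_r$ be the value of $\osc\delta_j=\max_k\delta_{j,k}-\min_k\delta_{j,k}$ at the first cut of block $r$.

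\begin{lemma}\label{lem:contr}
If $|Z_j|\le\hat Z_r$ throughout block $r$, then
\[
o_{r+1}\le(1-\kappa)o_r+C\hat Z_r/N,
\]
and $\|\delta_j\|_\infty\le o_r+C\hat Z_r/N$ throughout the block.
\end{lemma}

\begin{pf}
The two loads differ by $Z_j$. By the mean value theorem there are weights $p_{j,l}\in[\kappa/N,C/N]$ with sum $1$ such that
\begin{equation}\label{eq:mv}
\sum_lp_{j,l}\delta_{j,l}+\zeta_j=0,\qquad|\zeta_j|\le\zeta:=C\hat Z_r/N .
\end{equation}
Let $k$ be the user cut at step $j$. The cut multiplies $\delta_{j,k}$ by $\beta_k$, and the following growth adds the same number to all coordinates. By (\ref{eq:mv}), modulo constant vectors,
\[
\delta_{j+1}=P_j\delta_j+(1-\beta_k)\zeta_j\mathbf e_k .
\]
Here $P_j$ is the stochastic matrix whose $k$th row is $\beta_k\mathbf e_k^T+(1-\beta_k)p_j^T$ and whose other rows are those of the identity.

Every partial product of these matrices within the block has diagonal entries at least $\min_k\beta_k^K\ge\kappa$. So after user $k$ has been cut, all entries of row $k$ of the product are at least $\kappa/N$. The product over the whole block therefore contracts $\osc$ by a factor $1-\kappa$.

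Let $e_j$ solve the same recursion, starting from zero at the beginning of the block. Then $\|e_{j+1}\|_1\le(1+C/N)\|e_j\|_1+\zeta$. There are at most $KN$ steps, so $\|e_j\|_1\le CN\zeta$ and $|p_j^Te_j|\le C\zeta$. The recursion now gives $\|e_j\|_\infty\le C\zeta$. This proves the first claim. It also gives $\osc\delta_j\le o_r+C\zeta$, and the second claim follows from (\ref{eq:mv}).
\end{pf}

\begin{theorem}\label{thm:clock}
Under Assumption~\ref{ass} there are $\kappa,C>0$, depending only on $\alpha$ and $\mathcal K$, such that for every $N$ and every initial state
\[
J^*-C\ \le\ E[J^{\rm clk}]\ \le\ J^{\rm opt}\ \le\ J^*-\kappa .
\]
For almost every choice of the $\phi_k$, the value $J^{\rm clk}$ does not depend on the initial state.
\end{theorem}

\begin{pf}
First take for $u'$ another trajectory of the same clock policy. Then $Z_j=0$, so any two trajectories approach each other geometrically, uniformly in their initial states. Extend the marks to negative values; their law is invariant under a shift by $W$. Starting the policy in block $-R$ and letting $R\to\infty$, we obtain a trajectory that is stationary in the block number and attracts all others. Apply Birkhoff's theorem to the durations of the blocks and to the utilities earned in them. It shows that, almost surely, the limits in (\ref{eq:J}) exist and do not depend on the initial state.

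Next take for $u'$ the threshold trajectory, in which each user is cut at level $1$ at times equal to its marks. Let $x'_k(v)$ be its rates, and put
\[
\hat Z_r=\sup_{rW\le v<(r+1)W}\Big|\sum_k\big(x'_k(v)-g_k\big)\Big| .
\]
The processes $x'_k$ are independent and stationary, with means $g_k$. By symmetrization, $E\hat Z_0^2\le4E\sup_{v<W}|\sum_k\chi_kx'_k(v)|^2$, where the $\chi_k$ are independent random signs. Condition on the $\phi_k$ and write
\[
x'_k(v)=x'_k(0)+\int_0^va_kx'_k(s)^{\gamma_k}ds-(1-b_k)\bar x_k\sum_{i<K}1\{\phi_k+iT_k<v\}.
\]
The first two terms contribute at most $CN$, by orthogonality and the Cauchy--Schwarz inequality. For each $i$, the last term gives a martingale in $v$, which contributes at most $CN$ by Doob's inequality. Hence $E\hat Z_0^2\le CN$.

The $j$th cut of the clock policy is made at level $1+\sigma_k\delta_{j,k}$, so it costs at most $C\|\delta_j\|_\infty^2$. By Lemma~\ref{lem:contr} and convexity, $o_{r+1}^2\le(1-\kappa)o_r^2+C\hat Z_r^2/N^2$. Lemmas~\ref{lem:loss}--\ref{lem:contr} therefore give
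\[
J^*-J^{\rm clk}\le C+\frac CN\lim_{R\to\infty}\frac1R\sum_{r<R}\hat Z_r^2 .
\]
By Birkhoff's theorem the limit exists and has expectation $E\hat Z_0^2$. This proves the first inequality. The second is immediate.

For the third, consider any feasible policy. Between cuts, $\frac d{dt}S^2\ge-CNS$. A cut of user $k$ at level $u$ raises $S^2$ by at least $\kappa u^{2q_k}$, and $S\le c$. Thus, up to terms bounded in $\tau$,
\[
\mathcal L(\tau)\ge\sum_{\rm cuts}\big(\rho_k(u)+\kappa u^{2q_k}/N\big)\ge\frac{\kappa'}N\sum_{\rm cuts}T_ku .
\]
In the last step we used the first summand for $u\le1/2$ and the second for $u>1/2$. By (\ref{eq:occ}) with $\varphi=1$, the last sum equals $N\tau$ up to a bounded term. Lemma~\ref{lem:loss} completes the proof.
\end{pf}

Now consider a network. Each user has a \emph{route}, which is a nonempty set of links, and the load of link $l$ must never exceed $c_l>0$. In the relaxed solution each link has a price $\lambda_l\ge0$, and user $k$ has the threshold (\ref{eq:thr}) with $\lambda$ equal to the sum of the prices on its route. The mean rates satisfy all the constraints, with equality where $\lambda_l>0$. Such prices exist because $g_k$ is a constant multiple of $\lambda^{-1/\alpha}$, so these are the Karush--Kuhn--Tucker conditions of a weighted $\alpha$-fair allocation problem. Again let $J^*=\sum_kJ_k^*$.

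\begin{corollary}\label{cor:net}
Consider any network with $R$ distinct routes whose users satisfy Assumption~\ref{ass}. Every feasible policy has $J\le J^*$. Running a separate clock policy on each route gives $E[J]\ge J^*-CR$, where $C$ depends only on $\alpha$ and $\mathcal K$.
\end{corollary}

\begin{pf}
The proof of Lemma~\ref{lem:loss} applies with $\lambda S$ replaced by $\sum_l\lambda_lS_l$, where $S_l$ is the slack of link $l$. This gives the upper bound. For the lower bound, give each route a private capacity equal to the sum of $g_k$ over its users. These capacities respect all link constraints, and finitely many cuts at time $0$ bring each route within its own. The users of a route pay the same price, so their thresholds are those of the single-link problem with this capacity. Apply Theorem~\ref{thm:clock} to each route.
\end{pf}

For example, the loss is bounded in $N$ on any fixed topology with types in a compact set, capacities of order $N$, and order $N$ users on each route.

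\section{Index policy for heterogeneous users}
\label{sec:index}

Fix a finite \emph{base system} with capacity $c$. Its $n$th \emph{replica} has capacity $nc$ and $n$ copies of every user. The thresholds do not depend on $n$. We call the index policy \emph{asymptotically optimal} for the base system if $(J^{\rm opt}-J^{\rm ind})/n\to0$ for every sequence of initial states. By Theorem~\ref{thm:clock}, one may equivalently write $J^*$ for $J^{\rm opt}$, as in \cite{APZ}.

A \emph{class} is a group of users of one type. Within a class the index policy always cuts a user of the highest level. If consecutive cuts in the class occur at times $t<t'$ and levels $u,u'$, then
\begin{equation}\label{eq:order}
u'\le u+\sigma(t'-t),\qquad\text{and so}\qquad\beta u'<\beta u+\sigma(t'-t).
\end{equation}
Hence the users that have been cut are ranked by the times of their last cuts. Every user is eventually cut, because rates are bounded, and from then on the class is cut in a fixed cyclic order. If initially $\min u>\beta\max u$ in the class, the first user to be cut lands below all the others, and the order is cyclic from time $0$.

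\subsection{The AIMD $(\gamma=0)$ case}

\begin{theorem}\label{thm:aimd}
Suppose that every user of the base system has $\gamma_k=0$; the $a_k$ and $b_k$ are arbitrary. Then in the $n$th replica $\max_i|J_i^{\rm ind}-J_i^*|\to0$ as $n\to\infty$, uniformly over initial states. In particular, the index policy is asymptotically optimal.
\end{theorem}

\begin{pf}
Here class $k$ consists of the $n$ copies of base user $k$, and constants depend only on $\alpha$ and the base system. We have $q_k=1$ and $\beta_k=b_k$. Put $d_k=(1-b_k)\bar x_k$, $A=\sum_ka_k$ and $\bar\sigma=\max_k\sigma_k$. Let $M^n(t)$ be the highest level at time $t$. All cuts are made at this level, and $M^n(t)-\bar\sigma t$ is nonincreasing.

\emph{Step 1: bounds.} Since $g_k>\bar x_k/2$, cuts are made at levels at least $1/2$. Let $H=\limsup_{t\to\infty}M^n(t)$, which is finite, and let $\eta=(1-\max_kb_k)/4$. At late times every cut lands below $(1-3\eta)H$. A user that is above $(1-\eta)H$ at a late time has therefore been above $(1-2\eta)H\ge H/2$ for the preceding $\eta H/\bar\sigma$ time units. During that period every other user either was cut at a level at least $H/2$ or gained at least $\kappa H$. At its end all levels are at least $\kappa H$, so feasibility gives $H\le C$.

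Thus at late times all levels lie in $[\kappa,C]$ and $S\le C$. Consecutive cuts are at least $\kappa/n$ apart, and every user is cut in each interval of length $C$.

\emph{Step 2: fluid limits.} Take $n\to\infty$ with arbitrary trajectories. Move the time origin of the $n$th trajectory to any time at least $n$ after Step 1 and the cyclic order have taken effect. Let $n\psi_k^n(t)$ be the signed number of class-$k$ cuts between $0$ and $t$. Along a subsequence, $\psi_k^n$ converges locally uniformly to a Lipschitz function $\psi_k$ with $\psi_k(t+C)\ge\psi_k(t)+1$. By Helly's theorem we may also assume that $M^n\to M$ pointwise on $\mathbb R$. Then $1/2\le M\le C$ and $M(t)-\bar\sigma t$ is nonincreasing.

The load grows at rate $nA$ and stays within $C$ of $nc$. Hence $r_k=\dot\psi_k$ satisfies
\begin{equation}\label{eq:bal}
\sum_kd_kr_k(t)=A/M(t)\qquad\text{a.e.}
\end{equation}
Let $t_k$ be the generalized inverse of $\psi_k$. Its difference quotients are at least $\kappa$, and it maps Lebesgue measure to $r_k\,dt$. For all but countably many $s$, $t_k$ is continuous at $s$ and $M$ is continuous at $t_k(s)$. For such $s$, the time and level of class-$k$ cut number $\lfloor ns\rfloor$ converge to $t_k(s)$ and $M(t_k(s))$.

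Put $\Theta_k(s)=t_k(s)-M(t_k(s))/\sigma_k$. Off a countable set, $\Theta_k$ is nondecreasing by (\ref{eq:order}), and the cyclic order gives
\[
\Theta_k(s+1)=t_k(s)-b_kM(t_k(s))/\sigma_k .
\]

\emph{Step 3: entropy.} For a.e.\ $s$, $t_k$ is differentiable at $s$ and $M$ is differentiable at $t_k(s)$. With $v=\dot M(t_k(s))/\sigma_k$,
\[
\Theta_k'(s)=t_k'(s)(1-v),\qquad\Theta_k'(s+1)=t_k'(s)(1-b_kv).
\]
The first identity gives $v\le1$. The second then gives $\Theta_k'\ge\kappa$ a.e., so in fact $v<1$. Also $\int_s^{s+1}\Theta_k'\le C$ by monotonicity. By Jensen's inequality, $|\int_s^{s+1}\log\Theta_k'|\le C$ for all $s$. Moreover,
\[
\log\Theta_k'(s+1)-\log\Theta_k'(s)=\log\frac{1-b_kv}{1-v}\ge(1-b_k)v+\kappa\min(v^2,|v|).
\]
The inequality holds because the derivative of $\log\frac{1-bv}{1-v}-(1-b)v$ is $(1-b)\big[\frac1{(1-v)(1-bv)}-1\big]$, which has the sign of $v$ and modulus at least $\frac{1-b}2\min(|v|,1)$.

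Integrate over $s\in[\psi_k(0),\psi_k(L)]$. The left side telescopes and is bounded independently of $L$. Change variables to $t$, multiply by $a_k=\sigma_k\bar x_k$ and sum over $k$. By (\ref{eq:bal}),
\[
A\int_0^L\frac{\dot M}M\,dt+\kappa\int_0^L\min(\dot M^2,|\dot M|)\,dt\le C .
\]
The singular part of $dM$ is nonpositive. If $V$ is its total variation on $[0,L]$, the first integral is at least $\log(M(L)/M(0))+\kappa V$. So $V$ and the second integral are at most $C$. By the Cauchy--Schwarz inequality, for $L\ge1$ the total variation of $M$ on $[0,L]$ is at most $C\sqrt L$.

\emph{Step 4: conclusion.} Fix a large integer $W$ and divide an interval of length $L=W^4$ into windows $I$ of length $W$. By Step 3 the average of $\osc_IM$ over these windows is at most $C/W$. Pointwise convergence and the monotonicity of $M^n(t)-\bar\sigma t$ give $\limsup_n\osc_IM^n\le\osc_IM$. The sequence in Step 2 was arbitrary. Hence, for all large $n$, every trajectory and every sufficiently late interval of length $L$, the average of $\osc_IM^n$ is at most $2C/W$.

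Apply (\ref{eq:occ}) on a window with $\varphi=1$ and with $\varphi=x$. For any $t\in I$, it shows that the mean rate of a class-$k$ user on $I$ is $g_kM^n(t)+O(\osc_IM^n+1/W)$. The mean load is $nc+O(1)$, so
\[
\sup_I|M^n-1|\le C(\osc_IM^n+1/W+1/n).
\]
With $\varphi=U$, (\ref{eq:occ}) shows that the mean utility of user $i$ on $I$ is $J_i^*+O(\sup_I|M^n-1|+1/W)$. Averaging over windows gives $|J_i^{\rm ind}-J_i^*|\le C/W$ for all large $n$. Since $W$ is arbitrary, the theorem follows.
\end{pf}

\subsection{The G-AIMD $(\gamma\in(0,1))$ case}

The preceding proof uses the fact that the growth rate $A$ in (\ref{eq:bal}) is constant. For nonlinear increase the conclusion itself fails.

\begin{theorem}\label{thm:fail}
Fix $\alpha>0$, any type $(a,b,\gamma)$ with $\gamma\in(0,1)$, and any $\gamma_0\in[0,1)$. There exist $a_0>0$, $b_0\in(0,1)$, a positive integer $p$, and $c,\delta>0$ with the following property. For every large $n$, the system with $n$ users of type $(a,b,\gamma)$, $pn$ users of type $(a_0,b_0,\gamma_0)$ and capacity $nc$ satisfies
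\[
J^{\rm ind}\le J^{\rm opt}-\delta n
\]
on a sup-norm ball of radius $\delta$ of feasible initial states.
\end{theorem}

We call the two groups the \emph{test} class and the \emph{background} class. The background will be large and will have a slightly shorter period. It absorbs each fluctuation of the test load and returns it as an echo in later periods. Because the test users' rates are convex in time, the echo amplifies the fluctuation. We first find a stable limit cycle of the resulting phase equation, and then show that the finite system stays near it forever.

Parameters of the test class carry no subscript. Rescale time so that $T=1$; then $\sigma=1-\beta$, and $q>1$. Let $X$ be the $1$-periodic function with $X(v)=(\beta+\sigma v)^q$ on $(0,1]$, and let $\bar X$ be its mean. For $D>0$ put
\[
Y(t)=\int_0^\infty e^{-v}X(t+Dv)\,dv .
\]
This function is periodic and Lipschitz, and $Y-DY'=X$. Let $\Gamma$ be a smooth compactly supported function on $\mathbb R$, depending smoothly on $D$, that equals $X-Y$ on $(0,1)$. The phase equation is
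\begin{equation}\label{eq:phase}
\dot\xi=F(\xi),\qquad F(\xi)(y)=-\int_0^1\Gamma\big(v+\xi(y)-\xi(y-v)\big)\,dv .
\end{equation}
The map $F$ is smooth, bounded and globally Lipschitz on $L^\infty(\mathbb R/\mathbb Z)$. It is unchanged when a constant is added to $\xi$. We regard (\ref{eq:phase}) as an equation in the quotient $\mathcal B$ of $L^\infty(\mathbb R/\mathbb Z)$ by the constants, where $0$ is an equilibrium.

We use the Hopf bifurcation theorem, combined with centre manifold reduction, in the following standard form \cite[Chs.~1--3]{HI}.

\begin{prop}\label{prop:hopf}
Let $F_D$ be a smooth family of vector fields on a Banach space, with $F_D(0)=0$. Suppose that at $D=D_1$ the spectrum of $F_D'(0)$ consists of two simple eigenvalues $\pm i\Omega\ne0$ and a compact subset of the open left half-plane. Suppose that the two eigenvalues cross the imaginary axis transversally, and that the cubic normal form $\dot z=i\Omega z+c_1z|z|^2$ has $\re c_1<0$. Then for $D$ near $D_1$, on the side where $0$ is unstable, there is an exponentially orbitally stable nonconstant periodic orbit. It attracts all nonzero points of the local unstable manifold of $0$.
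\end{prop}

\begin{lemma}\label{lem:cycle}
There are $D>0$ and $\eta\in(0,1/(2\pi))$ such that the solution of (\ref{eq:phase}) starting at $\eta\sin2\pi y$ converges to an exponentially orbitally stable nonconstant periodic orbit $\mathcal O\subset\mathcal B$.
\end{lemma}

\begin{pf}
\emph{Spectrum.} For $k\in\mathbb Z$ put $\omega_k=2\pi k$ and $\Lambda_k=i\omega_k\int_0^1\Gamma(v)e^{-i\omega_kv}dv$. If a trigonometric polynomial $\Pi(v)=\sum_k\pi_ke^{-i\omega_kv}$ vanishes to order $j\ge1$ at $0$, integration by parts gives
\begin{equation}\label{eq:parts}
\int_0^1\Gamma^{(j)}\Pi\,dv=\sum_k\pi_k(i\omega_k)^{j-1}\Lambda_k .
\end{equation}
In particular $F'(0)e^{i\omega_ky}=\Lambda_ke^{i\omega_ky}$. Since $\Gamma(1)-\Gamma(0)=1-b$, the operator $F'(0)$ is $-(1-b)I$ plus a convolution, which is compact. Its spectrum on $\mathcal B$ consists of the $\Lambda_k$, $k\ne0$, and their limit $-(1-b)$.

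For $k\ge1$ let
\[
Q_k=\int_0^1X'(v)(1-\cos\omega_kv)\,dv,\qquad P_k=\int_0^1X''(v)(1-\cos\omega_kv)\,dv .
\]
Both are positive; this is where $\gamma>0$ is used. The Fourier coefficients of $X$ and $Y$ satisfy $i\omega_k\hat X_k=-(Q_k-iP_k/\omega_k)$ and $\hat Y_k=\hat X_k/(1-i\omega_kD)$. Therefore
\[
\Lambda_k=\Big(Q_k-\frac{iP_k}{\omega_k}\Big)\frac{i\omega_kD}{1-i\omega_kD},\qquad
\re\Lambda_k=\frac{\omega_k^2DQ_k\,(D_k-D)}{1+\omega_k^2D^2},\qquad D_k:=\frac{P_k}{\omega_k^2Q_k}.
\]

We claim that $D_k<D_1$ for $k\ge2$. Write $u=\beta+\sigma v$, and let $E_k$ denote the mean on $[0,1]$ with weight $u^{q-2}(1-\cos\omega_kv)$. Then $D_k=(q-1)\sigma/(\omega_k^2E_k[u])$. Since $v\le u\le1$, it suffices to show that $E_k[v]>k^{-2}$. The function $vu^{q-2}=(v/u)u^{q-1}$ is increasing. Chebyshev's association inequality for the weight $(1-\cos\omega_kv)/v$ thus gives
\[
\frac1{E_k[v]}\le\int_0^{2\pi k}\frac{1-\cos t}t\,dt\le1+2\log\frac\pi2+1+(k-1)<k+2\le k^2 .
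\]
Here we split the integral at $2$, $\pi$ and $2\pi$. This proves the claim. Hence the spectral and transversality hypotheses of Proposition~\ref{prop:hopf} hold at $D=D_1$, with the critical pair $\Lambda_{\pm1}\ne0$.

\emph{Cubic coefficient.} Let $D=D_1$, so that $\Lambda_{-1}=-\Lambda_1$. Put $\omega=2\pi$ and $\mathsf e=e^{-i\omega v}$. Insert $\xi=ze^{i\omega y}+z_2e^{2i\omega y}+\text{c.c.}$ in the Taylor expansion of $F$ and use (\ref{eq:parts}). The coefficient of $z^2$ in mode $2$, and those of $\bar zz_2$ and $z|z|^2$ in mode $1$, are respectively
\begin{align*}
-\tfrac12\int_0^1\Gamma''(1-\mathsf e)^2dv&=i\omega(\Lambda_1-\Lambda_2),\\
-\int_0^1\Gamma''(1-\mathsf e^{-1})(1-\mathsf e^2)\,dv&=2i\omega\Lambda_2,\\
-\tfrac12\int_0^1\Gamma'''(1-\mathsf e)^2(1-\mathsf e^{-1})\,dv&=\omega^2(2\Lambda_2-\Lambda_1).
\end{align*}
Mode $0$ is absent in $\mathcal B$. On the centre manifold, $z_2=i\omega\frac{\Lambda_1-\Lambda_2}{2\Lambda_1-\Lambda_2}z^2+O(|z|^3)$, and higher modes are $O(|z|^3)$. It follows that
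\[
c_1=\omega^2\Big(-3\Lambda_1+\frac{4\Lambda_1^2}{2\Lambda_1-\Lambda_2}\Big),\qquad
\re c_1=\frac{4\omega^2|\Lambda_1|^2\re\Lambda_2}{|2\Lambda_1-\Lambda_2|^2}<0 .
\]

Fix $D$ slightly below $D_1$, and let $\mathcal O$ be given by Proposition~\ref{prop:hopf}. The equilibrium $0$ is now hyperbolic, and $\sin2\pi y$ lies in its unstable eigenspace. For small $\eta>0$ the point $\eta\sin2\pi y$ is therefore not on the local stable manifold, and its orbit leaves a fixed small ball. As $\eta\to0$, the exit point approaches a compact part of the punctured unstable manifold. The basin of $\mathcal O$ is open, so it contains $\eta\sin2\pi y$ for small $\eta$.
\end{pf}

Fix these $D$ and $\eta$. We now build the system from a small parameter $h>0$. Choose $b_0$ and $a_0$ so that, at price $\lambda=1$,
\[
\beta_0=1-h,\qquad T_0=1-Dh,\qquad\text{and hence}\quad\sigma_0=h/T_0 .
\]
Choose the integer $p$ so that
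\[
\eps:=\frac{\bar x}{q_0\,p\,\bar x_0}\in[h^4,2h^4],
\]
and put $c=pg_0+g$, so that the price is indeed $1$. Let $n\ge\eps^{-2}$ and $n_0=pn$. From now on, $C$, $\kappa$ and the constants in $O(\cdot)$ do not depend on $h$, $n$ or time.

Let $u_{(0)}\ge\dots\ge u_{(n_0-1)}$ be the background levels, and let $\ell(t)$ be the average of $u^q$ over the test users. After division by $q_0n_0\bar x_0$, the capacity constraint reads
\begin{equation}\label{eq:cap}
\frac1{q_0n_0}\sum_iu_{(i)}^{q_0}+\eps\ell\ \le\ \frac1{q_0}\int_0^1(1-hv)^{q_0}dv+\eps\bar X .
\end{equation}

Consider the state in which the test and background levels are respectively
\[
1-\sigma\Big[h+(1-2h)\Big(\frac in+\eta\sin\frac{2\pi i}n\Big)\Big]\quad(0\le i<n),
\qquad 1-(h-\eps)\frac i{n_0}+e\quad(0\le i<n_0),
\]
where $e=O(\eps)$ is chosen to make the link full. We start from any feasible state whose levels are within $\eps^2$ of these. Such states contain a ball whose radius does not depend on $n$. For small $h$, both classes satisfy the initial condition stated after (\ref{eq:order}), so both are cut in cyclic order from time $0$.

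For the background, define
\[
e_i(t)=u_{(i)}(t)-(1-hi/n_0),\qquad m=e_0,\qquad f=\frac1{n_0}\sum_ie_i,\qquad z=m-f .
\]
Thus $1+m$ is the highest background level. Let $t_0<t_1<\cdots$ be the background cut times, let $m_j,f_j,z_j$ be the values at $t_j$, and let $\bar f_j$ be the average of $f_j,\dots,f_{j+n_0-1}$.

Let the test cuts occur at times $s_0<s_1<\cdots$ and at levels $1+\mu_i$. The \emph{phase} $\theta_i=s_i-\mu_i/\sigma$ is the time at which the climb ending in cut $i$ passes, or would pass, level $1$. By (\ref{eq:order}), $\theta_i$ is nondecreasing. The cyclic order gives
\begin{equation}\label{eq:theta}
\theta_{i+n}=\theta_i+1+\mu_i=1+\beta\theta_i+(1-\beta)s_i .
\end{equation}

\begin{lemma}\label{lem:apriori}
If $h$ is small, then at all times $e_i=O(\eps)$, the test levels are at most $1+O(h^3)$, and $\mu_i=O(h^3)$. Moreover, $t_0=O(h^3)$ and
\begin{align}
f(t)&=-\eps(\ell(t)-\bar X)+O(h\eps),\label{eq:f}\\
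z_{j+n_0}&=(1-h)z_j-h(f_j-\bar f_j)+O(h^2\eps),\label{eq:z}\\
t_{j'}-t_j&=T_0\frac{j'-j}{n_0}\,(1+O(\eps))+O(h^3).\label{eq:t}
\end{align}
\end{lemma}

\begin{pf}
Let $\mathcal E$ be the supremum of $\max_i|e_i|$ up to the present time. We argue as long as $\mathcal E\le h$ and the test levels are at most $2$. The slack in (\ref{eq:cap}) is $O(\eps^2)$ initially and $O(1/n_0)$ after each cut. Expanding (\ref{eq:cap}) gives
\[
f=-\eps(\ell-\bar X)+O(h\mathcal E+\eps^2),
\]
so $|f|\le C(\eps+h\mathcal E)$.

Attach to the background user of rank $i$ its \emph{deviation} $e_i-f$. The deviations sum to zero and change only at background cuts. At $t_j$, after the ranks are updated, the value of $e$ has changed by $-hm_j-h/n_0$ for the user that was cut and by $-h/n_0$ for the others. So $f$ changes by $-h(1+m_j)/n_0$. Every deviation gains $hm_j/n_0$, and that of the user cut also loses $hm_j$. By the cyclic order,
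\[
z_{j+n_0}=z_j-hm_j+\frac h{n_0}\sum_{l=j}^{j+n_0-1}m_l .
\]
The numbers $z_j,\dots,z_{j+n_0-1}$ are within $h\mathcal E$ of the deviations at time $t_j$, so their average is $O(h\mathcal E)$. Since $m_l=f_l+z_l$, we obtain (\ref{eq:z}) with error $O(h^2\mathcal E)$.

The initial deviations are $O(\eps)$, so induction on this recursion gives $|z_j|\le C(\eps+h\mathcal E)$. Every deviation is within $2h\mathcal E$ of its initial value or of some $z_j$. Thus $\mathcal E\le C(\eps+h\mathcal E)$, and $\mathcal E=O(\eps)$ for small $h$. This gives (\ref{eq:f}) and (\ref{eq:z}).

Between background cuts, $f$ grows at rate $\sigma_0\ge h$. Hence no interval longer than $C\eps/h=O(h^3)$ is free of background cuts, and
\[
\sigma_0(t_{j'}-t_j)=f_{j'}-f_j+\frac h{n_0}\sum_{l=j}^{j'-1}(1+m_l),
\]
which is (\ref{eq:t}). By the index rule, every test level is at most $(1+m_j)^{q_0/q}$ at time $t_j$. So the test levels never exceed $1+O(h^3)$. The same rule gives $1+\mu_i\ge(1+m(s_i))^{q_0/q}$, and therefore $\mu_i=O(h^3)$.

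These bounds are much stronger than the two provisional ones. The levels move continuously between cuts, and a cut increases $\mathcal E$ by at most $h/n_0$. Hence the provisional bounds never fail.
\end{pf}

The next lemma identifies the echo.

\begin{lemma}\label{lem:echo}
Let $t\ge2h^{-2}$, and let $l$ range over any $n$ consecutive test cuts made within time $3$ of $t$. Then
\[
z(t)=\eps\Big(\frac1n\sum_lY(t-\theta_l)-\bar X\Big)+O(h\eps).
\]
\end{lemma}

\begin{pf}
Let $t_{j-1}<t\le t_j$, so that $z(t)=z_j$. Put $R=\lceil h^{-2}\rceil$. By (\ref{eq:t}), $j\ge Rn_0$. Iterating (\ref{eq:z}) and using $(1-h)^R=O(h)$, we get
\begin{equation}\label{eq:iter}
z_j=-h\sum_{r=1}^R(1-h)^{r-1}\big(f_{j-rn_0}-\bar f_{j-rn_0}\big)+O(h\eps).
\end{equation}
Consider the test user of cut $l$. By (\ref{eq:theta}), its phase modulo $1$ changes by $O(Rh^3)=O(h)$ over the times $t'$ that occur in (\ref{eq:iter}). Hence $u(t')^q=X(t'-\theta_l)+O(h)$, unless $t'-\theta_l$ is within $O(h)$ of an integer.

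By (\ref{eq:t}), any $n_0$ consecutive background cut times are within $O(h)$ of an evenly spaced grid on a unit interval. The average of $u^q$ over them is therefore $\bar X+O(h)$. By (\ref{eq:f}), $\bar f_{j-rn_0}=O(h\eps)$.

Also by (\ref{eq:t}), $t_{j-rn_0}=t-r+rDh+O(h)$ for $r\le R$. Among any $1/h$ consecutive values of $r$, only $O(1)$ put $t-\theta_l+rDh$ within $O(h)$ of an integer. These values have total weight $O(h)$ in (\ref{eq:iter}). Since $X$ is Lipschitz between integers, comparison of a Riemann sum with its integral gives
\[
h\sum_{r=1}^R(1-h)^{r-1}u(t_{j-rn_0})^q=\int_0^\infty e^{-v}X(t-\theta_l+Dv)\,dv+O(h).
\]
Average over the test users and substitute (\ref{eq:f}) in (\ref{eq:iter}).
\end{pf}

Test users climb much faster than background users, so they could overshoot while they wait for one another's cuts. The next lemma shows that this effect is negligible. Put $\eps'=\eps q_0/q$.

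\begin{lemma}\label{lem:step}
For $i\ge3h^{-2}n$,
\[
\mu_i=-\frac{\eps'}n\sum_{l=i-n}^{i-1}\Gamma(\theta_i-\theta_l)+O(h\eps).
\]
\end{lemma}

\begin{pf}
We first show that
\begin{equation}\label{eq:over}
\mu_i=(q_0/q)\,m(s_i)+O(h\eps).
\end{equation}
The lower bound follows from $1+\mu_i\ge(1+m(s_i))^{q_0/q}$.

For the upper bound, note that a test cut lowers the left side of (\ref{eq:cap}) by $\frac\eps n(1-b)(1+O(h^3))$. Between cuts that side grows at rate
\[
\frac{\sigma_0}{n_0}\sum_{k<n_0}(1-hk/n_0)^{q_0-1}+O(\eps),
\]
which is a constant of order $h$ times $1+O(h^3)$. So there is a number $\Delta$, with $n\Delta=O(h^3)$, such that the time from any test cut to the next cut of either class lies in $[\Delta,(1+Ch^3)\Delta]$. In particular $s_{l+k}-s_l\ge k\Delta$. The second form of (\ref{eq:theta}) and the monotonicity of $\theta$ then give, by induction on $\lfloor l/n\rfloor$,
\begin{equation}\label{eq:space}
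\theta_{l+k}-\theta_l\ge k\Delta\,(1-\beta^{\lfloor l/n\rfloor}),\qquad k,l\ge0 .
\end{equation}

Let $t_j$ be the last background cut before $s_i$, and let $i'\le i$ be the first test cut after $t_j$. Since $s_i-t_j=O(h^3)$, no test user is cut twice in between, so $i-i'<n$. No background cut separates the cuts $i',\dots,i$. By (\ref{eq:space}),
\[
\mu_i-\mu_{i'}=\sigma\big[(s_i-s_{i'})-(\theta_i-\theta_{i'})\big]\le n\Delta\,(Ch^3+\beta^{\lfloor i'/n\rfloor})=O(h^6)=O(h\eps).
\]
At time $t_j$ all test levels were at most $(1+m_j)^{q_0/q}$. The cut at $t_j$ freed $O(h/n_0)$ in (\ref{eq:cap}), so $s_{i'}-t_j=O(1/n_0)$. Hence $\mu_{i'}\le(q_0/q)m_j+O(h\eps)$.

Finally, $f(s_i)\ge f_j-O(h/n_0)$, because $f$ increases between background cuts. Since $Y$ is Lipschitz, Lemma~\ref{lem:echo} gives $z(s_i)=z_j+O(h\eps)$. Thus $m_j\le m(s_i)+O(h\eps)$, and (\ref{eq:over}) follows.

At time $s_i$ the most recent cuts of the test users are $l=i-n,\dots,i-1$. The user of cut $l$ has level $\beta+\sigma(\theta_i-\theta_l)+O(h^3)$, and $0\le\theta_i-\theta_l\le1+O(h^3)$. For this user,
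\[
u(s_i)^q-Y(s_i-\theta_l)=\Gamma(\theta_i-\theta_l)+O(h).
\]
Now write $m=f+z$ and combine (\ref{eq:f}), Lemma~\ref{lem:echo} and (\ref{eq:over}).
\end{pf}

\begin{pf}[Proof of Theorem~\ref{thm:fail}]
Define $\xi_r(y)=\theta_{rn+\lfloor ny\rfloor}-r-y$ for $y\in[0,1)$, and extend it periodically. Let $i=rn+\lfloor ny\rfloor$. By (\ref{eq:theta}), $\xi_{r+1}(y)-\xi_r(y)=\mu_i$. For $v\in[0,1]$ and $r\ge1$, (\ref{eq:theta}) also gives
\[
v+\xi_r(y)-\xi_r(y-v)=\theta_i-\theta_{rn+\lfloor n(y-v)\rfloor}+O(h^3).
\]
So for $r\ge r_0=\lceil3h^{-2}\rceil$, Lemma~\ref{lem:step} states that, in the sup norm,
\begin{equation}\label{eq:euler}
\xi_{r+1}=\xi_r+\eps'\big(F(\xi_r)+O(h)\big).
\end{equation}
Moreover $\xi_{r_0}=\xi_0+O(r_0h^3)=\eta\sin2\pi y+O(h)$.

Equation (\ref{eq:euler}) is an Euler scheme for (\ref{eq:phase}) with step $\eps'$. By Gronwall's inequality, for any fixed $\tau$ and any starting index $r\ge r_0$, it stays within $C_\tau h$ of the exact solution through $\xi_r$ for $\lceil\tau/\eps'\rceil$ steps.

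The orbit $\mathcal O$ is compact and contains no equilibrium. So $F(\xi)$ is not a.e.\ constant for $\xi\in\mathcal O$, and $\|F(\xi)\|_{L^2}\ge\kappa$ on some neighbourhood $\mathcal N$ of $\mathcal O$. By stability there are $\varrho,\tau_1>0$ such that solutions starting within $\varrho$ of $\mathcal O$ stay at a positive distance from the complement of $\mathcal N$, and are within $\varrho/2$ of $\mathcal O$ from time $\tau_1$ on. By Lemma~\ref{lem:cycle}, the solution from $\eta\sin2\pi y$ is within $\varrho/2$ of $\mathcal O$ from some time $\tau_2$ on.

None of these choices depends on $h$ or $n$. Fix $h$ small enough. Then $\xi_r$ comes within $\varrho$ of $\mathcal O$, is again within $\varrho$ after every further $\lceil\tau_1/\eps'\rceil$ steps, and stays in $\mathcal N$ in between. By (\ref{eq:euler}), for all large $r$,
\[
\frac1n\sum_{i=rn}^{rn+n-1}\mu_i^2=\|\xi_{r+1}-\xi_r\|_{L^2}^2\ge\kappa\eps^2 .
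\]
Each round of $n$ test cuts lasts $1+O(h^3)$, and cut $i$ costs at least $\kappa\mu_i^2$. Lemma~\ref{lem:loss} gives $J^{\rm ind}\le J^*-\kappa\eps^2n$. By Theorem~\ref{thm:clock}, $J^*-J^{\rm opt}$ is bounded in $n$ for this fixed $h$. The theorem follows.
\end{pf}

Taking $\gamma_0=\gamma$ in Theorem~\ref{thm:fail} and combining it with Theorem~\ref{thm:aimd}, we obtain a dichotomy.

\begin{corollary}
Let $\alpha>0$ and $\gamma\in[0,1)$. The index policy is asymptotically optimal for every base system whose users all have exponent $\gamma$ if and only if $\gamma=0$.
\end{corollary}

\begin{remark}
With $\gamma_0=0$, Theorem~\ref{thm:fail} shows that the index policy can also fail when any type with $0<\gamma<1$ shares a link with a suitable AIMD class. This includes $\gamma=3/4$, the model of Compound TCP in \cite{APZ}. The examples are perturbative: $b_0$ is close to $1$, the two periods are close, and $\delta$ is small. We do not claim that the policy fails from every initial state.
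\end{remark}

\section{Conclusion and future research}
\label{sec:conc}

For exponents in $[0,1)$, the index policy is asymptotically optimal for all finite mixtures of classes exactly when the increase is additive. Its failure for nonlinear increase is not forced by the hard constraint. Under Assumption~\ref{ass}, cutting users in the order given by the relaxed solution loses only a constant on one link, and a constant per route on a network.

Three questions seem natural. First, how large can the loss per user of the index policy be, and can it be positive for users that differ only in $a_k$? Second, what is the rate of convergence in Theorem~\ref{thm:aimd}? Third, can the number of routes in Corollary~\ref{cor:net} be replaced by a polynomial in the number of links?

\begin{thebibliography}{99}

\bibitem{AAR} E. Altman, K. Avrachenkov and S. Ramanath, ``Multiscale fairness and its application to resource allocation in wireless networks,'' \emph{Computer Communications}, vol.~35, 2012.

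\bibitem{AADJ} K. Avrachenkov, U. Ayesta, J. Doncel and P. Jacko, ``Congestion control of TCP flows in Internet routers by means of index policy,'' \emph{Computer Networks}, vol.~57, 2013.

\bibitem{ABP} K. Avrachenkov, V. S. Borkar and S. Pattathil, ``Controlling G-AIMD by index policy,'' in \emph{Proc. IEEE CDC}, 2017.

\bibitem{AHPZ} K. Avrachenkov, O. Habachi, A. Piunovskiy and Y. Zhang, ``Infinite horizon optimal impulsive control with applications to Internet congestion control,'' \emph{Int. J. Control}, vol.~88, pp.~703--716, 2015.

\bibitem{APZ} K. Avrachenkov, A. Piunovskiy and Y. Zhang, ``Impulsive control for G-AIMD dynamics with relaxed and hard constraints,'' in \emph{Proc. IEEE CDC}, pp.~880--887, 2018; arXiv:1803.07127.

\bibitem{B96} M. Bramson, ``Convergence to equilibria for fluid models of FIFO queueing networks,'' \emph{Queueing Systems}, vol.~22, 1996.

\bibitem{CPR} P. Clusella, A. Politi and M. Rosenblum, ``A minimal model of self-consistent partial synchrony,'' \emph{New J. Phys.}, vol.~18, 2016; arXiv:1607.07178.

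\bibitem{CKSW} M. Corless, C. King, R. Shorten and F. Wirth, \emph{AIMD Dynamics and Distributed Resource Allocation}, SIAM, 2016.

\bibitem{GGY} N. Gast, B. Gaujal and C. Yan, ``Exponential convergence rate for the asymptotic optimality of Whittle index policy,'' arXiv:2012.09064.

\bibitem{HI} M. Haragus and G. Iooss, \emph{Local Bifurcations, Center Manifolds, and Normal Forms in Infinite-Dimensional Dynamical Systems}, Springer, 2011.

\bibitem{HXCW} Y. Hong, Q. Xie, Y. Chen and W. Wang, ``Restless bandits with average reward: breaking the uniform global attractor assumption,'' arXiv:2306.00196.

\bibitem{MS} A. Mauroy and R. Sepulchre, ``Global analysis of a continuum model for monotone pulse-coupled oscillators,'' \emph{IEEE Trans. Automat. Control}, vol.~58, 2013; arXiv:1102.4511.

\bibitem{MW} J. Mo and J. Walrand, ``Fair end-to-end window-based congestion control,'' \emph{IEEE/ACM Trans. Networking}, vol.~8, 2000.

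\bibitem{V16} I. M. Verloop, ``Asymptotically optimal priority policies for indexable and nonindexable restless bandits,'' \emph{Ann. Appl. Probab.}, vol.~26, 2016.

\bibitem{WW90} R. R. Weber and G. Weiss, ``On an index policy for restless bandits,'' \emph{J. Appl. Probab.}, vol.~27, 1990.

\bibitem{W88} P. Whittle, ``Restless bandits: activity allocation in a changing world,'' \emph{J. Appl. Probab.}, vol.~25A, 1988.

\bibitem{Z90} L. Zhang, ``VirtualClock: a new traffic control algorithm for packet switching networks,'' in \emph{Proc. ACM SIGCOMM}, 1990.

\bibitem{ZHW} X. Zhang, Y. Hong and W. Wang, ``Projection-based Lyapunov method for fully heterogeneous weakly-coupled MDPs,'' arXiv:2502.06072.

\end{thebibliography}

\end{document}
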